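\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the endpoints of an optimal rapid transit line:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service facility and a rapid transit line of fixed length, accessible only at
its ends, are to be located in the rectilinear plane so as to minimize the total
weighted travel time. We give a short proof of the theorem of Espejo and
Rodr\'{\i}guez-Ch\'{\i}a that some optimal line has an endpoint in an explicit
finite set.
\end{abstract}

\section{Introduction}

Espejo and Rodr\'{\i}guez-Ch\'{\i}a \cite{ER} proposed a model in which a
facility is located together with a rapid transit line that serves it.
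D\'{\i}az-B\'a\~nez, Korman, P\'erez-Lantero and Ventura \cite{DKPV} corrected
the description of its solutions. They showed that some optimal line either has
an endpoint at a vertex of the grid of the demand points, or joins a horizontal
line of that grid to a vertical one. Espejo and Rodr\'{\i}guez-Ch\'{\i}a
\cite[Theorem 2.1]{ER2} then determined the slope in the second alternative,
which leaves finitely many candidates for one endpoint. In this note we derive
their theorem, including the description of \cite{DKPV}, from a single linear
inequality. No result of these papers is used.

We keep the formulation of \cite{ER2}. The demand points
$A=\{a_1,\ldots,a_M\}\subset\mathbb{R}^2$, $a_i=(a_{i1},a_{i2})$, have weights
$\omega_i>0$. The transit line is a segment of Euclidean length $\ell>0$,
travelled at speed $k\geq1$ from its entrance $e$ to the facility $x$. Each user
takes the faster of the two available routes, so the problem is
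\begin{equation}\label{problem}
\begin{split}
\min\quad& f(e,x)=\sum_{i=1}^M\omega_i
   \min\bigl\{\|x-a_i\|_1,\ \|e-a_i\|_1+\ell/k\bigr\}\\
\text{s.t.}\quad& \|e-x\|_2=\ell .
\end{split}
\end{equation}

The horizontal and vertical lines through the demand points are the
\emph{fundamental lines}, and $I$ is the set of their intersection points. We
put the origin at a weighted rectilinear median of $A$ belonging to $I$; the
median need not be unique. Thus both axes are fundamental lines, and each closed
half-plane bounded by an axis carries at least half of the weight. Let
$C^1,\ldots,C^4$ be the closed quadrants and
$\overline S^{\,j}=\{z\in C^j:\|z\|_2\leq\ell\}$.

As observed in \cite{ER}, the endpoints may be taken in opposite quadrants.
Indeed, if $x_1,e_1>0$, shift the segment to the left by
$\delta=\min\{x_1,e_1\}$. Every point with $a_{i1}\leq0$ saves time $\delta$ and
no other point loses more than $\delta$, so $f$ does not increase. The other
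three directions are alike. Hence \eqref{problem} splits into four problems,
each of which, after reflections in the axes, asks for the minimum of $f$ on
\[
K=\{(e,x)\in C^1\times C^3:\ \|e-x\|_2=\ell\}.
\]
This is the setting of \cite{ER2}. On $K$ we have $|e_p|,|x_p|\leq e_p-x_p$ for
$p=1,2$. Therefore $K\subseteq\overline S^{\,1}\times\overline S^{\,3}$, and the
minimizers of the continuous function $f$ on $K$ form a nonempty compact set.

\begin{definition}
The \emph{captation region} of $(e,x)$ is
$CR=\{a_i\in A:\|x-a_i\|_1\geq\|e-a_i\|_1+\ell/k\}$, and $\partial CR$ is the
subset on which equality holds. An \emph{allocation} is a set $R$ with
$CR\setminus\partial CR\subseteq R\subseteq CR$, that is, the set of users of
the line when ties are broken in an arbitrary way. Given $R$, we put
\[
X_p=\sum_{a_i\notin R}\omega_i\sgn(a_{ip}-x_p),\qquad
E_p=\sum_{a_i\in R}\omega_i\sgn(a_{ip}-e_p),\qquad p=1,2.
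\]
\end{definition}

If $x,e\notin I$ lie on perpendicular fundamental lines, we also put
\begin{equation}\label{weights}
(w^a,w^b)=
\begin{cases}
(X_1,E_2)&\text{if $x$ is on the horizontal line},\\
(-E_1,-X_2)&\text{if $x$ is on the vertical line}.
\end{cases}
\end{equation}
In \cite{ER2} these coefficients are written out for the first position, with a
particular convention on ties, and the second position is left to symmetry.

\section{Dominant solutions}

We now state the result and prove it.

\begin{theorem}\label{main}
Among the minimizers of $f$ on $K$, let $(e,x)$ be any one for which $x_1+x_2$
is largest. Then one of the following holds.
\begin{itemize}
\item[i)] $x\in\overline S^{\,3}\cap I$ or $e\in\overline S^{\,1}\cap I$.
\item[ii)] The endpoints are not in $I$, one lies on a horizontal fundamental
line and the other on a vertical one, and the angle $\theta$ from the positive
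horizontal direction to $e-x$ satisfies
\[
\tan\theta=-\frac{w^b}{w^a},\qquad w^a<0<w^b .
\]
This is true for every allocation, and also with the convention of \cite{ER2}.
\end{itemize}
Only finitely many segments satisfy ii). Hence one endpoint belongs to a finite
set determined by the data.
\end{theorem}

\begin{remark}
The statement in \cite{ER2} speaks of ``an optimal segment'' without selecting
one. Its proof uses moves that do not increase $f$, and the statement has to be
read as asserting that some optimal segment satisfies i) or ii).
Remark~\ref{every} shows that this can fail for other optimal segments, and that
it holds for all of them unless $A$ splits into two parts of equal weight.
\end{remark}

\begin{remark}
The two motions used below, a translation and a slide along two perpendicular
lines, come from \cite{DKPV,ER2}. Both papers compute the exact change of $f$,
so they must control the users who change route. In \cite{ER2} this takes eight
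classes of demand points, trigonometric estimates and three ranges of $\theta$.
In \cite{DKPV}, Lemma 2.1 classifies the users and follows the classes along the
translation. It does not give the slope; finiteness comes from an angular sweep
through the changes of the captation region, between which $f$ is a sinusoid
\cite[Section 3]{DKPV}.

Here nobody changes route. This gives only an upper bound for $f$, but at a
minimizer an upper bound that is attained is enough, and the shape of the
captation region plays no part. The extremal choice of $(e,x)$ makes it
unnecessary to continue a motion until it meets the grid. Fixing the routes is a
classical device in location--allocation problems \cite{Cooper}; see \cite{CR}
for a related reduction when the transit lines are given.
\end{remark}

\noindent\textbf{Proof of Theorem \ref{main}.}
Call the coordinate $z_p$ of a point $z$ \emph{free} if $z_p\neq a_{ip}$ for all
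$i$. Suppose that i) fails. Then $x,e\notin I$, so $x$ has a free coordinate
$x_p$ and $e$ has a free coordinate $e_q$. With $u_1=(1,0)$ and $u_2=(0,1)$, let
\[
x'=x+s\,u_p,\qquad e'=e+t\,u_q .
\]
For small $|s|$ and $|t|$, none of the nonzero numbers $a_{ip}-x_p$ and
$a_{iq}-e_q$ changes sign under this move. In particular $x'\in C^3$ and
$e'\in C^1$, because the axes are fundamental lines. Fix any allocation $R$ of
$(e,x)$. Sending the points of $R$ through $e'$ and the others directly to $x'$
gives
\[
f(e',x')\leq\sum_{a_i\notin R}\omega_i\|x'-a_i\|_1
 +\sum_{a_i\in R}\omega_i\bigl(\|e'-a_i\|_1+\ell/k\bigr)
 =f(e,x)-X_ps-E_qt .
\]
No pair in $K$ costs less than $(e,x)$, and a pair with $x'_1+x'_2>x_1+x_2$
costs strictly more. Consequently, for all small $s,t$ with
$\|e'-x'\|_2=\ell$,
\begin{equation}\label{key}
X_ps+E_qt\leq0,\qquad\text{with strict inequality if } s>0 .
\end{equation}
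We apply \eqref{key} first with $p=q$ and then with $p\neq q$.

\subsection{Case $x_p$ and $e_q$ free, $p=q$}\label{same}

Taking $s=t$ preserves the length. By \eqref{key}, a positive $s$ gives
$X_p+E_p<0$ and a negative $s$ gives $X_p+E_p\geq0$. So this case cannot occur.

\subsection{Case $x_p$ and $e_q$ free, $p\neq q$}\label{different}

By the previous case, neither $x_q$ nor $e_p$ is free. Thus $x_q=a_{jq}$ and
$e_p=a_{j'p}$ for some $j,j'$, and the endpoints lie on perpendicular
fundamental lines. Each coordinate of $d=e-x\in C^1$ is a difference between a
free coordinate and one that is not free, so $d_1,d_2>0$.

Let $g=-X_pu_p+E_qu_q$, which equals $(-w^a,w^b)$ by \eqref{weights}. As $s$ and
$t$ vary, $d'=e'-x'=d-su_p+tu_q$ covers a neighbourhood of $d$, and
$X_ps+E_qt=g\cdot(d'-d)$. So \eqref{key} says that $d$ is a local maximizer of
$g\cdot d'$ on the circle $\|d'\|_2=\ell$. This circle has points with
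$d'_p<d_p$, that is, with $s>0$, arbitrarily close to $d$, so the strict
inequality gives $g\neq0$. A nonzero linear function has just one local
maximizer on a circle, whence
\begin{equation}\label{direction}
d=\frac{\ell}{\|g\|_2}\,(-w^a,w^b).
\end{equation}
Therefore $w^a<0<w^b$ and $\tan\theta=d_2/d_1=-w^b/w^a$.

Both $w^a$ and $w^b$ have the form $\sum_i\varepsilon_i\omega_i$ with
$\varepsilon_i\in\{-1,0,1\}$, so \eqref{direction} leaves finitely many vectors
$d$. Together with $j$ and $j'$, the vector $d$ determines the segment.

It remains to compare conventions. Let $x$ be on the horizontal line. Adding up
the eight sums in the proof of \cite[Lemma 2.1]{ER2}, and noting that no point
of $x+C^3$ belongs to $CR$, gives the coefficients \eqref{weights} of the
allocation $CR\setminus\{a_i\in\partial CR:a_{i1}<x_1\}$, with one exception:
the points $a_i\in\partial CR$ with $a_{i1}>x_1$ and $a_{i2}<e_2$ are left out
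of $w^b$. But there is no such point. Removing it from the allocation would add
$(-\omega_i,\omega_i)$ to $g$, and the old and the new $g$ cannot both be
multiples of the positive vector $d$, as \eqref{direction} requires.
\hfill$\square$

\begin{remark}\label{every}
The maximality of $x_1+x_2$ was used only for the strict inequality in
\eqref{key}. For an arbitrary minimizer, Subsection~\ref{same} still gives
$X_p+E_p=0$, and Subsection~\ref{different} goes through unless $X_p=E_q=0$. In
either event $X_p+E_q$ vanishes, and this is a sum $\sum_{i=1}^M\pm\omega_i$
over all the demand points. So if $A$ cannot be split into two parts of equal
weight, \emph{every} minimizer of $f$ on $K$ satisfies i) or ii).

This can fail otherwise, even when the median is unique. Give weight $2$ to
$(-1,-1)$ and $(0,0)$, give weight $1$ to $(9,9)$ and $(10,10)$, and let
$\ell=k=10\sqrt2$. The only median is the origin. If a point of the first pair
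and a point of the second walk to the same endpoint, then $f\geq18$ by the
triangle inequality. If not, each pair walks to its own endpoint and one pair
rides, so $f\geq 2\cdot2+1\cdot2+2=8$. The value $8$ is attained at
$x=(-\frac12,-\frac12)$, $e=(\frac{19}2,\frac{19}2)$, and neither of these
points is on a fundamental line.
\end{remark}

\end{document}
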